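# From Conformal Confidence Regions to Computable Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal confidence regions (CCR) combine $m$ labelled and $n$ unlabelled points into a finite-sample region for a $d$-dimensional linear parameter, under a sign condition on the noise. Extracting a numerical bound from the region requires a mixed-integer program. We study what is lost when this program is replaced by an efficient method. On Gaussian inputs, CCR needs only $O(1)$ labels and $O(d)$ unlabelled points for its radius to be controlled by a fixed quantile of the residuals. We give a spectral method, valid under the same condition, whose radius is the root mean square residual winsorized at a level of about $(m+\sqrt n)/d$. It requires $m\sqrt n$ to exceed $d$. We prove a low-degree lower bound that matches both the level and the requirement up to logarithmic factors, and that does not restrict the degree in the labelled data. For Cauchy noise the resulting radius is about $\sqrt{d/(m+\sqrt n)}$, whereas that of CCR is bounded. For general inputs and a fixed number of labels, producing any finite radius is NP-hard.

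## 1 Introduction

A predictor is often available before the data that will be used to assess it. Labels are expensive, unlabelled inputs are cheap, and little is known about the noise. Guille-Escuret and Ndiaye (2024b) proposed CCR for such a setting. The labels calibrate a conformal interval, and the unlabelled inputs vote on which parameters are compatible with it. The noise need not have any moments.

Optimizing over the resulting region is a mixed-integer program. One may hope to relax this program, or to replace the region by a more convenient one, without giving up much. We show how far this can go by answering the following question:

> *How small can a valid bound on the parameter be, if it must be computed efficiently from few labels?*

**Background.** We observe $m\ge1$ copies of $(X,Y)$ and $n$ copies of $X$, all independent, where
$$Y=\theta_\star^\top X+\xi,\qquad X\in\mathbb R^d .$$
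A linear predictor $\hat\theta$ is given in advance. After subtracting $\hat\theta^\top X$ from $Y$, we may suppose that $\hat\theta=0$. Thus $Y$ is the residual and $\|\theta_\star\|$ is the Euclidean error of the predictor. Fix $b\in(0,1/2]$ and $\beta\in(0,1/2)$. We use the noise condition of CCR.

**Assumption 1.1.** Almost surely, $\mathbb P(\xi\ge0\mid X)\ge b$ and $\mathbb P(\xi\le0\mid X)\ge b$.

A possibly randomized statistic $\hat R\in[0,\infty]$ is a *valid radius* if
$$\mathbb P(\|\theta_\star\|\le\hat R)\ge1-\beta$$
for every input law, every $\theta_\star$, and every noise satisfying Assumption 1.1. Every confidence region gives a valid radius. So does every outer relaxation of it, including the bound of a solver that is stopped early.

For $\rho\in(0,1)$, define the upper quantile and the winsorized root mean square of the residual:
$$q(\rho)=\inf\{t\ge0:\mathbb P(|Y|>t)\le\rho\},\qquad V(\rho)^2=\mathbb E\min\{|Y|,q(\rho)\}^2 .$$
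Since $\mathbb P(|Y|>q(\rho))\le\rho\le\mathbb P(|Y|\ge q(\rho))$, we have
$$V(\rho)^2\ge\rho\,q(\rho)^2. \tag{1}$$

**Contributions.**

1. We bound the radius of CCR by a fixed quantile of the residuals, using $O(1)$ labels and $O(d)$ unlabelled inputs (Proposition 2.1).
2. We prove a low-degree lower bound for all valid radii. It holds for Gaussian inputs, an exact predictor and any independent symmetric noise (Proposition 3.1).
3. We construct a valid radius, computable in $O(n^3)$ operations, that matches this bound (Proposition 3.2).
4. For general inputs and any fixed number of labels, we show that no polynomial number of unlabelled inputs gives a finite radius in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition 3.3).

The main results are the second and third. The table summarizes them for standard Gaussian inputs, with $m\ge C$ and $C(m+d)\le n\le d^{O(1)}$ for a large constant $C$. Logarithmic factors are suppressed in the conditions and in the argument of $V$.

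| Sample sizes | CCR | Efficient methods |
|---|---|---|
| $m^2n\ll d^2$ | fixed quantile | no bound of polynomial size |
| $m^2+n\ll d^2\ll m^2n$ | fixed quantile | $V\big((m+\sqrt n)/d\big)$ |
| $m^2+n\gg d^2$ | fixed quantile | fixed quantile |

The lower bounds in the last column are proved for low-degree statistics. Their extension to all polynomial-time algorithms is conjectural (Appendix A). All proofs are in Appendix B.

## 2 Radius of the Conformal Region

Under Assumption 1.1, the noise has the same weak sign as $\theta_\star^\top X$ with conditional probability at least $b$. Hence
$$\mathbb P\big(|Y|\ge|\theta_\star^\top X|\;\big|\;X\big)\ge b. \tag{2}$$
Our upper bounds use the assumption only through (2).

Let $\hat q$ be the $\lceil bm/8\rceil$-th largest of the $|Y_i|$, so that $[-\hat q,\hat q]$ is a split conformal interval. With unlabelled inputs $U_1,\dots,U_n$, the CCR region with a majority vote is
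$$\Theta=\big\{\theta:\ \#\{i:|\theta^\top U_i|\le\hat q\}\ge n/2\big\}.$$

**Proposition 2.1.** *Under Assumption 1.1, $\mathbb P(\theta_\star\in\Theta)\ge1-e^{-bm/32}-e^{-n/8}$. Suppose also that, for some $a>0$,*
$$\mathbb P(|v^\top X|\le a)\le2/5\quad\text{for all unit vectors }v. \tag{3}$$
*There is a universal $C$ such that, if $n\ge Cd$, then with probability at least $1-e^{-bm/48}-e^{-n/C}$,*
$$\sup_{\theta\in\Theta}\|\theta\|\le q(b/16)/a .$$

Standard Gaussian inputs satisfy (3) with $a=1/2$. The number of labels needed does not depend on the dimension, and the tails of the noise play no role.

## 3 Radius in Polynomial Time

### 3.1 A Lower Bound for Gaussian Inputs

Let $F$ be a symmetric law on $\mathbb R$. Let $\mathbb Q$ be the law of the data when $X\sim\mathcal N(0,I_d)$ and $Y\sim F$ are independent. The predictor is then exact. In this subsection, $q$ and $V$ refer to $F$.

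A statistic *has degree $D$* if, for each value of the labels, it is a polynomial in the inputs whose total degree in the **unlabelled** inputs is at most $D$. Its degree in the labelled inputs and its dependence on the labels are unrestricted.

**Proposition 3.1.** *Let $n\ge d$, $D\ge1$ and $\rho\in(0,1)$, and suppose that*
$$\varepsilon:=\frac{m+D\sqrt n}{\rho\,d}\le\frac1{100}.$$
*For every $R>0$ there is a law $\mathbb P_R$ of the data with the following properties.*

*(a) Every $\mathbb P_R$-integrable statistic $f\in L^2(\mathbb Q)$ of degree $D$ satisfies*
$$|\mathbb E_{\mathbb P_R}f-\mathbb E_{\mathbb Q}f|\le\sqrt{6\varepsilon\operatorname{Var}_{\mathbb Q}f}.$$

*(b) Every valid radius satisfies*
$$\mathbb P_R(\hat R<R)\le\begin{cases}\beta+8\varepsilon&\text{if }R\le V(\rho),\\ \beta+8\varepsilon+m\rho&\text{if }R>V(\rho).\end{cases}$$

Suppose that $\varepsilon\to0$ and that a valid radius is below $V(\rho)$ with $\mathbb Q$-probability $1-\beta$. By (b), it distinguishes two laws with advantage $1-2\beta-o(1)$. By (a), no statistic of degree $D$ separates their means by even a constant fraction of a standard deviation.

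If $m(m+D\sqrt n)=o(d)$, take $\rho^2=(m+D\sqrt n)/(md)$. Then $\varepsilon=m\rho\to0$, so the same conclusion holds for **every** $R$, however light the noise is.

The construction hides a direction $v$ along which the input equals $\pm\min\{|Y|,q(\rho)\}/V(\rho)$. The covariance is still the identity, and the parameter $V(\rho)v$ is compatible with Assumption 1.1. There are two ways of noticing $v$:

- The fourth moment along $v$ can reach $1/\rho$. The unlabelled inputs reveal this at low degree only when $\sqrt n$ is about $\rho d$ or more.
- The largest labels single out about $\rho m$ inputs, whose variance along $v$ can reach $1/\rho$. Such a spike is visible only when $m\gtrsim\rho d$.

### 3.2 A Matching Spectral Method

We turn these two effects into checks that are sound for every input law. First replace each input with $\|x\|^2>2d$ by $0$. Put
$$\phi(x)=xx^\top-\frac{\|x\|^2}{d}I,\qquad K(x,x')=\langle\phi(x),\phi(x')\rangle=(x^\top x')^2-\frac{\|x\|^2\|x'\|^2}{d},$$
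where matrices carry the Frobenius inner product.

Take two disjoint groups $U_1,\dots,U_r$ and $U_1',\dots,U_r'$ of unlabelled inputs, with $r=\lfloor n/2\rfloor$, and set $H_{ij}=K(U_i,U_j')$. Take three disjoint blocks $I_0,I_1,I_2$ of labelled points, each of size $s=\lfloor m/3\rfloor$. Let $T$ be the $\lceil2\rho s\rceil$-th largest $|Y_i|$ in $I_0$, and define
$$\hat V^2=\frac1s\sum_{i\in I_1}\min\{|Y_i|,T\}^2,\qquad L=\frac1{s^2}\sum_{i\in I_1,\,j\in I_2}K(X_i,X_j)\,\mathbf 1\{|Y_i|>T,\ |Y_j|>T\}.$$
The checks are:

- **(C1)** $r^{-1}\sum_iU_iU_i^\top\succeq I/2$.
- **(C2)** $\max_{i,j}|H_{ij}|\le\Lambda:=12\,d\log n$.
- **(C3)** If $m\le\sqrt n$, then $\|H\|_{\rm op}<2^{-14}\,br/\rho$. If $m>\sqrt n$, then $L<2^{-11}b^2$.

If any check fails, set $\hat R_\rho=\infty$. Otherwise set
$$\hat R_\rho=4\sqrt{(\hat V^2+\rho T^2)/b}.$$

**Proposition 3.2.** *There is $c=c(b,\beta)>0$ with the following property. Suppose that*
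$$d\ge\frac1c,\qquad m+d\le cn,\qquad \frac1{cm}\le\rho\le c\,\min\Big\{1,\ \frac{m+\sqrt n}{d\log^{3/2}n}\Big\}. \tag{4}$$
*Then $\hat R_\rho$ is a valid radius. Moreover, if $X\sim\mathcal N(0,I_d)$, then for every conditional law of $Y$ given $X$,*
$$\mathbb P\big(\hat R_\rho\le7\,V(\rho)/\sqrt b\big)\ge1-\beta .$$

The size guarantee allows an inexact predictor and heteroskedastic noise. The method uses sorting, matrix products and two positive definiteness tests, so it takes $O(n^3)$ arithmetic operations.

A level $\rho$ as in (4) exists once $m\ge c^{-2}$ and $m(m+\sqrt n)\ge c^{-2}d\log^{3/2}n$. For polylogarithmic $D$ and $n\le d^{O(1)}$, Propositions 3.1 and 3.2 therefore agree up to logarithmic factors, both on the threshold for a finite radius and on the winsorization level.

### 3.3 Worst-Case Inputs

For Gaussian inputs, about $d^2$ unlabelled points make a constant number of labels sufficient. Under (3) alone, no polynomial number does.

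**Proposition 3.3.** *Fix $m$ and let $n$ be any polynomial in $d$. Suppose that a valid radius can be computed in randomized polynomial time on rational data. Suppose also that it is finite with probability at least $1-\beta$ whenever $Y=0$ and $X$ has a finitely supported rational law satisfying (3) for some $a>0$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

By Proposition 2.1, CCR returns $\{0\}$ with high probability on all these instances, once $m$ and $n/d$ are large constants.

## 4 Related Work

**Confidence regions.** Sign-Perturbed Sums (Csáji et al., 2015) and residual interval inversion (Guille-Escuret and Ndiaye, 2024a) need at least $d$ labels to give bounded regions. The transfer of conformal coverage to the conditional median appears in Medarametla and Candès (2021). Proposition 2.1 combines that idea with the standard small-ball argument (Koltchinskii and Mendelson, 2015), and serves as our baseline. Cai and Guo (2020) use unlabelled data to build confidence balls under distributional assumptions on the inputs and the noise.

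Bounding the size of a confidence set through a testing problem is classical; see Nickl and van de Geer (2013). Diakonikolas et al. (2026) use this route to prove statistical query lower bounds for adaptive robust confidence sets.

**Sparse directions.** Our hard instance is a hidden-direction distribution (Diakonikolas et al., 2017), analysed by the usual Hermite expansion (Kunisky et al., 2019). Without labels, the threshold $n\approx\rho^2d^2$ is the planted sparse vector threshold of Mao and Wein (2021). Chen and d'Orsi (2022) relate it to the certification of designs for robust regression. Adil et al. (2026) obtain a related low-degree bound for regression with corrupted inputs and labels.

The closest algorithm is that of Diakonikolas et al. (2024). It certifies that no $\rho$-fraction of a Gaussian sample carries much variance in any direction. It runs in time $(nd)^{O(1/\gamma)}$ when $n\gg\rho^2d^{2+\gamma}$, and in quasi-polynomial time within logarithmic factors of $\rho^2d^2$. Our unlabelled check reaches the latter sample size with a single operator norm. The guarantees differ: theirs is sound for every matrix, while ours is sound with high probability for every i.i.d. law, which suffices for coverage.

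The statistic $L$ is a sphericity statistic in the style of Chen et al. (2010), and the scale $m\approx\rho d$ is a spiked covariance threshold (Baik et al., 2005). To our knowledge, the joint dependence on $m$ and $n$, the characterization by $V$, and the soundness of these checks for arbitrary laws are new. Proposition 3.3 is a short reduction from the theorem of Bhattiprolu et al. (2025).

## 5 Applications

Write $\rho_0=(m+\sqrt n)/d$ and consider the middle row of the table. The lower bounds here are in the sense of Proposition 3.1.

### 5.1 Heavy-Tailed Noise

Suppose that $\mathbb P(|Y|>t)\asymp t^{-\nu}$ for large $t$, with $0<\nu<2$. Then $q(\rho)\asymp\rho^{-1/\nu}$ and
$$V(\rho)^2=\int_0^{q(\rho)}2t\,\mathbb P(|Y|>t)\,dt\asymp\rho^{1-2/\nu}.$$
The best efficient radius is thus $\rho_0^{1/2-1/\nu}$, up to logarithmic factors.

The Cauchy, Voigt and slash laws, which motivate CCR, all have $\nu=1$. They give $\sqrt{d/(m+\sqrt n)}$. For example, with $n=Cd$ and $m=d^{2/3}$, the efficient radius is about $d^{1/6}$ and the CCR radius is $O(1)$. For a fixed noise law of finite variance, both are $O(1)$.

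### 5.2 Outliers and Coordinate Intervals

Let $F=(1-\eta)\mathcal N(0,1)+\eta\,\mathcal N(0,A^2)$, with $A$ a large power of $d$. If $\eta\le b/32$, the CCR radius is bounded independently of $A$. On the other hand, $V(\rho)=O(1)$ when $\rho\ge2\eta$, and $V(\rho)\ge A\sqrt\eta/3$ when $\rho\le\eta/2$.

So CCR tolerates a constant fraction of outliers, while efficient methods tolerate a fraction of about $\rho_0$. The same holds for simultaneous coordinate intervals, since intervals contained in $[-w,w]$ give the radius $w\sqrt d$.

**Conclusion.** With few labels, the robustness of CCR depends on solving its integer program. The efficient substitute can winsorize only a fraction $(m+\sqrt n)/d$ of the residuals. In this fraction, $m$ labels are worth as much as $m^2$ unlabelled inputs.

## A Additional Discussions

### A.1 Limitations

Proposition 3.1 is unconditional, but it concerns a restricted class of statistics. Low-degree bounds are standard evidence of computational hardness and do not imply it in general (Buhai et al., 2025). Proposition 3.3 covers all polynomial-time algorithms, but only for fixed $m$ and non-Gaussian inputs.

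The radius $\hat R_\rho$ is valid for all input laws, but we bound its size only for standard Gaussian inputs. We have not optimized the constants or the logarithmic factors.

### A.2 Stability of the Hard Instance

We use the notation of Appendix B.2.

**Lattice methods.** Lattice reduction can find a hidden direction along which the inputs are discrete up to exponentially small noise (Zadik et al., 2022; Diakonikolas and Kane, 2022). Our instance tolerates much more noise than this.

Suppose that $F([-t,t])\le\lambda t$ for all $t>0$. Replace each input $X$ by $\sqrt{1-\sigma^2}X+\sigma g'$, where $g'$ is an independent standard Gaussian vector. This preserves $\mathbb Q$. Averaging a statistic over $g'$ increases neither its degree nor its variance, so (a) still holds.

For (b), use $\theta_\star=Rv/2$ and the label $\tau\max\{|\zeta|,|\theta_\star^\top X|\}$, where $X$ is the new input. This label equals $\zeta$ whenever $Rz\le|\zeta|$ and $R\sigma|v^\top g'|\le|\zeta|$. Thus the bounds in (b) hold for the event $\{\hat R<R/2\}$, with an extra term $m\lambda R\sigma$. For polynomially bounded $R$, we may take $\sigma$ inverse polynomial. This is why the table refers to bounds of polynomial size.

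**Identifiability.** The conditional median in the hard instance need not be unique. Mixing the conditional law of $Y$ with $\mathcal N(\theta_\star^\top X,1)$, with weight $\varepsilon/m$, makes it unique. This changes the law of the data by at most $\varepsilon$ in total variation.

## B Proofs

We use the Chernoff bounds for a binomial variable $N$:
$$\mathbb P(N\le\mu/2)\le e^{-\mu/8}\ \text{ if }\mathbb EN\ge\mu,\qquad \mathbb P(N\ge2\mu)\le e^{-\mu/3}\ \text{ if }\mathbb EN\le\mu. \tag{5}$$

### B.1 Radius of the conformal region

*Proof of Proposition 2.1.* Choose $t$ such that $\mathbb P(|\theta_\star^\top X|>t)\le1/4\le\mathbb P(|\theta_\star^\top X|\ge t)$. By (2), $\mathbb P(|Y|\ge t)\ge b/4$, so (5) gives $\mathbb P(\hat q<t)\le e^{-bm/32}$. By Hoeffding's inequality, at least $n/2$ inputs satisfy $|\theta_\star^\top U_i|\le t$, except with probability $e^{-n/8}$. This proves the coverage bound.

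By (5), $\mathbb P(\hat q>q(b/16))\le e^{-bm/48}$. The slabs $\{x:|v^\top x|\le a\}$ have VC dimension $O(d)$, so their expected uniform deviation is $O(\sqrt{d/n})$ (Vershynin, 2018, Theorem 8.3.23). By (3) and the bounded differences inequality, each slab contains fewer than $n/2$ inputs, except on an event of probability $e^{-n/C}$.

If $\|\theta\|>\hat q/a$, every input that votes for $\theta$ lies in the slab with $v=\theta/\|\theta\|$. Hence $\theta\notin\Theta$. ∎

### B.2 Lower bound for Gaussian inputs

Let $z\ge0$ be a random variable with
$$\mathbb Ez^2=1,\qquad z^2\le1/\rho. \tag{6}$$
For a unit vector $v$, an *input of magnitude $z$* is
$$X=\tau'zv+(I-vv^\top)g, \tag{7}$$
where the uniform sign $\tau'$ and the vector $g\sim\mathcal N(0,I_d)$ are independent of everything else.

**Lemma B.1.** *Assume the conditions of Proposition 3.1. Fix $z_1,\dots,z_m\ge0$ such that $M:=\sum_i(1+z_i^4)\le d/4$. Draw $v$ uniformly from the sphere. Given $v$, draw independently $m$ inputs of magnitudes $z_1,\dots,z_m$, and $n$ inputs whose magnitudes are independent copies of $z$. Every polynomial $f$ of degree at most $D$ in the last $n$ inputs satisfies*
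$$(\mathbb Ef-\mathbb E_0f)^2\le\Big[\Big(1+\frac{2M}d\Big)e^{128\varepsilon^2}-1\Big]\operatorname{Var}_0f,$$
*where the subscript $0$ refers to independent standard Gaussian inputs.*

*Proof.* Let $h_k$ and $h_\alpha$ be the orthonormal Hermite polynomials in one and several variables. Let $\Xi$ be the sum of $(\mathbb Eh_\alpha)^2$ over all Hermite polynomials in the $m+n$ inputs that have degree at most $D$ in the last $n$. By Cauchy–Schwarz,
$$(\mathbb Ef-\mathbb E_0f)^2\le(\Xi-1)\operatorname{Var}_0f .$$

For one input (7) with $v$ fixed, put $Z=\tau'z$. For $u\in\mathbb R^d$,
$$\mathbb E_v\,e^{u^\top X-\|u\|^2/2}=\mathbb E\,e^{(u^\top v)Z-(u^\top v)^2/2}.$$
Comparing coefficients gives $\mathbb E_vh_\alpha(X)=\sqrt{k!/\alpha!}\;v^\alpha\,\mathbb Eh_k(Z)$ for $|\alpha|=k$. Therefore
$$\sum_{|\alpha|=k}\mathbb E_vh_\alpha\;\mathbb E_{v'}h_\alpha=(\mathbb Eh_k(Z))^2\,(v^\top v')^k,$$
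which vanishes for odd $k$. Let $t=v^\top v'$ for independent uniform $v,v'$. Multiplying over the inputs and summing the nonnegative terms gives
$$\Xi=\mathbb E\big[A(t)\,[B(t)^n]_{\le D}\big].$$
Here $[\cdot]_{\le D}$ truncates a power series at degree $D$, and
$$A(t)=\prod_{i=1}^m\sum_{k\text{ even}}h_k(z_i)^2t^k,\qquad B(t)=\sum_{k\text{ even}}(\mathbb Eh_k(z))^2t^k .$$

*The labelled factor.* For $|t|<1$, Mehler's formula gives
$$\sum_kh_k(x)^2t^k=(1-t^2)^{-1/2}e^{x^2t/(1+t)}\le(1-t^2)^{-1/2}e^{x^2t}.$$
Average over $\pm t$ and use $\cosh(x^2t)\le e^{x^4t^2/2}\le(1-t^2)^{-x^4/2}$. This yields
$$A(t)\le(1-t^2)^{-M/2}.$$

Now $t^2\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$. Reweighting by $(1-t^2)^{-M/2}$ turns this law into $\mathrm{Beta}(\frac12,\frac{d-M-1}2)$. Write $\tilde{\mathbb E}$ for the reweighted expectation. For $2j\le D$,
$$\tilde{\mathbb E}\,t^{2j}=\prod_{l=0}^{j-1}\frac{2l+1}{d-M+2l}\le\Big(\frac j{d-M}\Big)^j\le\Big(\frac Dd\Big)^j .$$
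Since $M\ge1$, the normalizing constant satisfies
$$\frac1{\mathbb E(1-t^2)^{-M/2}}=\tilde{\mathbb E}(1-t^2)^{M/2}\ge1-M\,\tilde{\mathbb E}t^2=\frac{d-2M}{d-M}\ge\frac1{1+2M/d}.$$
The coefficients of $B$ are nonnegative, so
$$\Xi\le(1+2M/d)\,B\big(\sqrt{D/d}\big)^n. \tag{8}$$

*The unlabelled factor.* For a standard normal $N$, we have $h_k(x)=\mathbb E(x+\mathrm iN)^k/\sqrt{k!}$ and $|\mathbb EN^j|\le\sqrt{j!}$. For even $k\ge2$, Cauchy–Schwarz then gives
$$|h_k(x)|\le\max(1,|x|)^k\sum_{l\text{ even}}\sqrt{\tbinom kl/l!}\le\max(1,|x|)^k\sqrt{2^{k-1}\cosh1}\le2^{k/2}\max(1,|x|)^k .$$
By (6), $\mathbb Eh_2(z)=0$ and $\mathbb E\max(1,z)^k\le2\rho^{1-k/2}$. Hence $(\mathbb Eh_{2j}(z))^2\le4\rho^2(4/\rho^2)^j$.

Put $y=4D/(\rho^2d)$. Since $n\ge d$, we have $y\le4\varepsilon^2\le1/2$, and so
$$B\big(\sqrt{D/d}\big)-1\le4\rho^2\sum_{j\ge2}y^j\le8\rho^2y^2=\frac{128D^2}{\rho^2d^2}\le\frac{128\varepsilon^2}n .$$
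Substituting in (8) finishes the proof. ∎

*Proof of Proposition 3.1.* Write $\zeta\sim F$ as $\zeta=\tau|\zeta|$, with $\tau$ an independent uniform sign. Define $z$ as follows.

- If $R\le V(\rho)$, let $z=\min\{|\zeta|,q(\rho)\}/V(\rho)$. Then $Rz\le|\zeta|$ always.
- If $R>V(\rho)$, let $z$ be independent of $(\tau,|\zeta|)$, equal to $\rho^{-1/2}$ with probability $\rho$ and to $0$ otherwise. Then $Rz\le|\zeta|$ with probability at least $1-\rho$.

In both cases (6) holds, by (1) in the first case. Given $v$, take $X$ as in (7) and put
$$\theta_\star=Rv,\qquad Y=\tau\max\{|\zeta|,Rz\}.$$
We have $|Y|\ge|\theta_\star^\top X|$, and $\tau$ is independent of $(X,|Y|)$. So $\xi=Y-\theta_\star^\top X$ satisfies Assumption 1.1, even with $b=1/2$.

Let $\mathbb P'$ be the law of the data from this model, averaged over uniform $v$. Every valid radius satisfies $\mathbb P'(\hat R<R)\le\beta$. Define $\mathbb P_R$ by making two changes to $\mathbb P'$:

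1. Report $\zeta_i$ in place of $Y_i$.
2. If the labelled magnitudes give $M>d/4$, replace all inputs by fresh standard Gaussian vectors.

The first change has no effect when $R\le V(\rho)$. Otherwise it has an effect with probability at most $m\rho$. By (6), $\mathbb EM\le2m/\rho\le2\varepsilon d$, so the second change occurs with probability at most $8\varepsilon$. This proves (b).

The labels have the same law under $\mathbb P_R$ and $\mathbb Q$. Condition on $(\zeta_i,z_i)_{i\le m}$. If $M>d/4$, the conditional means of $f$ agree. If $M\le d/4$, Lemma B.1 bounds their difference. Cauchy–Schwarz and the law of total variance give
$$(\mathbb E_{\mathbb P_R}f-\mathbb E_{\mathbb Q}f)^2\le\big[(1+4\varepsilon)e^{128\varepsilon^2}-1\big]\operatorname{Var}_{\mathbb Q}f\le6\varepsilon\operatorname{Var}_{\mathbb Q}f,$$
where we used $\varepsilon\le1/100$. This proves (a). ∎

### B.3 Two lemmas on kernel averages

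For a general input law, $K$ can be of order $d^2$ on pairs that are too rare to be observed. Its variance can then be too large for Chebyshev's inequality. The first lemma bounds the probability of such pairs. The second shows that controlling them in $L^1$ is enough.

**Lemma B.2.** *Let $\mathcal E$ be a symmetric set of pairs, and let $U_1,\dots,U_r,U_1',\dots,U_r'$ be i.i.d. Suppose that, with probability greater than $\beta$, no pair $(U_i,U_j')$ lies in $\mathcal E$. Then there is a set $G$ such that*
$$\mathbb P(U\notin G)\le C_\beta/r,\qquad\mathbb P\big((U,U')\in\mathcal E\cap G^2\big)\le C_\beta/r^2,$$
*where $C_\beta$ depends only on $\beta$.*

*Proof.* Let $t=\log(2/\beta)$, $p(x)=\mathbb P((x,U')\in\mathcal E)$ and $G=\{p\le t/r\}$.

Suppose that $\mathbb P(U\notin G)>t/r$. Then all the $U_i$ lie in $G$ with probability at most $e^{-t}$. Given some $U_i\notin G$, it forms no pair in $\mathcal E$ with probability at most $e^{-t}$. Since $2e^{-t}=\beta$, this contradicts the hypothesis.

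Let $N$ count the pairs in $\mathcal E\cap G^2$, and let $\lambda=\mathbb EN$. Two distinct pairs that share an index both lie in this set with probability at most $(\lambda/r^2)(t/r)$. There are at most $2r^3$ ordered choices of two such pairs, so $\operatorname{Var}N\le(1+2t)\lambda$. If $\lambda>0$, Chebyshev's inequality gives $\beta<\mathbb P(N=0)\le(1+2t)/\lambda$. Take $C_\beta=(1+2t)/\beta$. ∎

**Lemma B.3.** *Let $\psi$ be a bounded map into a Euclidean space, and let $\mu=\mathbb E\psi(W)$. Suppose that $\langle\psi(w),\psi(w')\rangle=K_1(w,w')+K_2(w,w')$, where, for independent copies $W,W'$,*
$$\mathbb E|K_1(W,W')|\le\eta,\qquad\mathbb EK_2(W,W')^2\le\kappa^2 .$$
*Let $\bar\psi,\bar\psi'$ be the averages of $\psi$ over two independent i.i.d. samples of size $k$, and put $\delta^2=4\eta+\kappa/k$. Then*
$$\mathbb E\big|\langle\bar\psi,\bar\psi'\rangle-\|\mu\|^2\big|\le2\delta\|\mu\|+\delta^2 .$$

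*Proof.* The difference equals
$$\langle\bar\psi-\mu,\bar\psi'-\mu\rangle+\langle\bar\psi-\mu,\mu\rangle+\langle\mu,\bar\psi'-\mu\rangle .$$
The first term is the average over $k^2$ pairs of the kernel centred in both arguments. This centring multiplies the $L^1$ norm of $K_1$ by at most $4$. It does not increase the $L^2$ norm of $K_2$, and it makes the $k^2$ terms orthogonal. So the first term has $L^1$ norm at most $\delta^2$.

For the second term, let $\omega$ be its sign, and put $f(w)=\mathbb E[\omega\mid W_1=w]-\mathbb E\omega$. Then $|f|\le2$. The variables $f(W_1),\dots,f(W_k)$ are the projections of $\omega$ on mutually orthogonal subspaces, so $\mathbb Ef^2\le1/k$. By symmetry,
$$\mathbb E|\langle\bar\psi-\mu,\mu\rangle|=\mathbb E\big[\omega\,\langle\psi(W_1)-\mu,\mu\rangle\big]=\langle\mathbb E[f\psi],\mu\rangle .$$
Moreover,
$$\|\mathbb E[f\psi]\|^2=\mathbb E\big[f(W)f(W')(K_1+K_2)\big]\le4\eta+\kappa\,\mathbb Ef^2\le\delta^2 .$$
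Thus the second term has $L^1$ norm at most $\delta\|\mu\|$. The third term has the same law. ∎

By Markov's inequality, if $\|\mu\|\ge a>0$, then
$$\mathbb P\big(\langle\bar\psi,\bar\psi'\rangle<a^2/2\big)\le4\delta/a+2\delta^2/a^2. \tag{9}$$

### B.4 Coverage and size of the spectral radius

*Proof of Proposition 3.2.* We write $o(1)$ for a quantity bounded by a function of $(c,b,\beta)$ that tends to $0$ with $c$. These bounds do not depend on the law of the data. By (4), the quantities
$$\rho,\qquad 1/(\rho s),\qquad 1/d,\qquad d/r,\qquad m/r$$
are all $o(1)$. Also,
$$\frac{\rho\,d\log^{3/2}n}{\sqrt n}=o(1)\ \text{ if }m\le\sqrt n,\qquad\frac{\rho\Lambda}s=o(1)\ \text{ if }m>\sqrt n. \tag{10}$$

From now on, $X$ denotes the truncated input. Truncation preserves (2). It also ensures that $\|X\|^2\le2d$, $\|\phi(X)\|^2\le4d^2$ and $|K|\le4d^2$. Let $\mathcal E=\{|K|>\Lambda\}$.

By (5), with probability $1-o(1)$,
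$$q(4\rho)\le T\le q(\rho).$$
We condition on such a value of $T$. The data outside $I_0$ keep their law, and $\mathbb P(|Y|>T)\le4\rho$.

**Coverage.** There is nothing to prove if $\theta_\star=0$. Otherwise write $\theta_\star=Rv$ with $\|v\|=1$, and put $Z=v^\top X$.

We first dispose of two cases that depend only on the input law.

- If (C2) holds with probability at most $\beta$, then $\hat R_\rho=\infty$ with probability at least $1-\beta$.
- If $\mathbb EZ^2<1/4$, then $\operatorname{Var}(Z^2)\le d/2$. By Chebyshev's inequality in the direction $v$, (C1) holds with probability at most $8d/r=o(1)$.

We may therefore assume that $\mathbb EZ^2\ge1/4$ and that Lemma B.2 supplies a set $G$. Define
$$S=\{x\in G:R|v^\top x|>T\}.$$
By (2), $\mathbb P(X\in S)\le4\rho/b$. We show in each of three cases that $\hat R_\rho\ge R$ with probability $1-o(1)$.

*Case 1: $\mathbb E[Z^2\mathbf 1_S]\le1/16$.* Since $\mathbb E[Z^2\mathbf 1_{G^c}]\le2dC_\beta/r\le1/16$, we have $\mathbb E[Z^2\mathbf 1\{R|Z|\le T\}]\ge1/8$. By (2),
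$$V_T^2:=\mathbb E\min\{|Y|,T\}^2\ge bR^2/8 .$$
The variable $\hat V^2$ has mean $V_T^2$ and variance at most $T^2V_T^2/s$. Thus
$$\mathbb P\big(\hat V^2+\rho T^2<V_T^2/2\big)\le\frac{T^2V_T^2/s}{(V_T^2/2+\rho T^2)^2}\le\frac1{2\rho s}=o(1).$$
Outside this event, $\hat R_\rho^2\ge8V_T^2/b\ge R^2$.

*Case 2: $\mathbb E[Z^2\mathbf 1_S]>1/16$ and $m\le\sqrt n$.* Apply Lemma B.3 to the two unlabelled groups, with $\psi=\phi\,\mathbf 1_S$. Since $v^\top\phi(X)v\ge Z^2-2$,
$$\|\mu\|\ge v^\top\mu v\ge1/16-8\rho/b\ge1/32 .$$
Let $K_1$ be the part of the kernel on $\mathcal E$, and let $K_2$ be the rest. Because $S\subseteq G$, we can take $\eta=4d^2C_\beta/r^2$ and $\kappa=4\rho\Lambda/b$. Then $\delta=o(1)$ by (10).

Let $J=\{i:U_i\in S\}$ and $J'=\{j:U_j'\in S\}$. By (9) and (5), with probability $1-o(1)$,
$$\mathbf 1_J^\top H\,\mathbf 1_{J'}\ge2^{-11}r^2,\qquad|J|,|J'|\le8\rho r/b .$$
These inequalities give $\|H\|_{\rm op}\ge2^{-14}br/\rho$. So (C3) fails and $\hat R_\rho=\infty$.

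*Case 3: $\mathbb E[Z^2\mathbf 1_S]>1/16$ and $m>\sqrt n$.* Apply Lemma B.3 to the blocks $I_1$ and $I_2$, with
$$\psi(x,y)=\phi(x)\,\mathbf 1\{x\in G,\ |y|>T\}.$$
By (2), $\mathbb P(|Y|>T\mid X)\ge b$ on $S$. Hence
$$\|\mu\|\ge v^\top\mu v\ge b/16-8\rho\ge b/32 .$$
Splitting the kernel as before gives the same $\eta$, and $\kappa=4\rho\Lambda$. Again $\delta=o(1)$ by (10).

All inputs in the two blocks lie in $G$, except with probability $mC_\beta/r=o(1)$. When they do, $L=\langle\bar\psi,\bar\psi'\rangle$. By (9), $L\ge2^{-11}b^2$ with probability $1-o(1)$, and (C3) fails.

For small enough $c$, this proves that $\hat R_\rho$ is valid.

**Size.** Now let $X=g\,\mathbf 1\{\|g\|^2\le2d\}$ with $g\sim\mathcal N(0,I_d)$. For a matrix $A$, let $A_0$ be its symmetric traceless part. Then
$$\mathbb E\langle A,\phi(X)\rangle^2\le\mathbb E(g^\top A_0g)^2=2\|A_0\|^2\le2\|A\|^2. \tag{11}$$
We show that each check passes with probability $1-o(1)$.

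*Check (C1).* The vector $X$ is sub-Gaussian with a universal constant, and its covariance is $(1-o(1))I$. Its sample covariance therefore has expected operator norm error $O(\sqrt{d/r})=o(1)$ (Vershynin, 2018, Theorem 4.7.1).

*Check (C2).* We always have $K\ge-4d\ge-\Lambda$. Conditioning on one input and using the Gaussian tail bound gives
$$\mathbb P((X,X')\in\mathcal E)\le2e^{-\Lambda/(4d)}=2n^{-3}.$$
A union bound over the $r^2$ pairs suffices.

*Check (C3) when $m\le\sqrt n$.* We use the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1). For independent positive semidefinite $N\times N$ matrices $M_j$ with $\|M_j\|_{\rm op}\le\ell$, it gives
$$\mathbb E\Big\|\sum_jM_j\Big\|_{\rm op}\le2\Big\|\sum_j\mathbb EM_j\Big\|_{\rm op}+\ell\log N .$$
Let $\Phi$ be the $r\times d^2$ matrix with rows $\phi(U_i)$. The inequality and (11) give $\mathbb E\|\Phi\|_{\rm op}^2\le4r+8d^2\log d$.

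Given $\Phi$, the columns $H_j=\Phi\,\phi(U_j')$ of $H$ are independent. By (11), $\mathbb E[H_jH_j^\top\mid\Phi]\preceq2\Phi\Phi^\top$. Apply the inequality again, to the matrices $H_jH_j^\top\mathbf 1\{\|H_j\|_\infty\le\Lambda\}$. This yields
$$\mathbb E\big[\|H\|_{\rm op}^2\mathbf 1_{\rm(C2)}\big]\le4r\,\mathbb E\|\Phi\|_{\rm op}^2+r\Lambda^2\log r=O(n^2+nd^2\log^3n).$$
By (10) and $\rho=o(1)$, the right side is $o(1)\,r^2/\rho^2$. Markov's inequality completes this case.

*Check (C3) when $m>\sqrt n$.* Take $\psi(x,y)=\phi(x)\mathbf 1\{|y|>T\}$. By Cauchy–Schwarz and (11),
$$\|\mu\|^2=\mathbb E\big[\langle\mu,\phi(X)\rangle\mathbf 1\{|Y|>T\}\big]\le\|\mu\|\sqrt{8\rho},$$
so $\|\mu\|=o(1)$. Lemma B.3, with $\eta=8d^2/n^3$ and $\kappa=4\rho\Lambda$, gives $\mathbb E|L|=o(1)$. Markov's inequality applies again.

Finally, $T\le q(\rho)$ and (1) give
$$\rho T^2\le V(\rho)^2,\qquad\mathbb E\hat V^2\le V(\rho)^2,\qquad\operatorname{Var}\hat V^2\le V(\rho)^4/(\rho s).$$
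Thus $\hat V^2\le2V(\rho)^2$ with probability $1-o(1)$. When the checks also pass, $\hat R_\rho^2\le48V(\rho)^2/b$. Taking $c$ small makes the total failure probability at most $\beta$. ∎

### B.5 Worst-case inputs

*Proof of Proposition 3.3.* We use Theorem 1.1(a) of Bhattiprolu et al. (2025). Let $A$ be a rational matrix of full column rank $d$, and let $w\ge1$ be an integer. For every constant $\gamma>1$, it is NP-hard under randomized reductions to distinguish the following cases:

- **Yes:** some $v\ne0$ has $\|Av\|_0\le w$.
- **No:** every $v\ne0$ has $\|Av\|_0\ge\gamma w$.

Fix $\gamma>4m/(1-2\beta)$. Let $p$ be a power of $1/2$ in $[2/(\gamma w),4/(\gamma w)]$. Writing $a_i$ for the rows of $A$, put
$$X=\sum_ie_iu_ia_i,$$
where the $e_i\sim\mathrm{Bernoulli}(p)$ and the $u_i\sim\mathrm{Unif}\{1,2,3,4\}$ are all independent. Draw $m+n$ such inputs, set the $m$ labels to $0$, and compute $\hat R$. This takes polynomial time.

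In the No case, fix $v\ne0$. With probability at least $1-e^{-2}$, some $i$ has $e_i\,a_i^\top v\ne0$. Given all the other variables, at most one value of $u_i$ then makes $v^\top X=0$. Hence
$$\mathbb P(v^\top X=0)\le e^{-2}+1/4<2/5 .$$
So every subset of the support with mass above $2/5$ spans $\mathbb R^d$. There are finitely many such subsets, so (3) holds for some $a>0$. By hypothesis, $\mathbb P(\hat R<\infty)\ge1-\beta$.

In the Yes case, some unit vector $v$ has $\mathbb P(v^\top X\ne0)\le wp\le4/\gamma$. For any $R>0$, the noiseless model $Y=Rv^\top X$ satisfies Assumption 1.1. Its data coincide with ours, except with probability at most $4m/\gamma$. Validity gives $\mathbb P(\hat R<R)\le\beta+4m/\gamma$. Letting $R\to\infty$, we obtain
$$\mathbb P(\hat R<\infty)\le\beta+4m/\gamma<1-\beta .$$
The two probabilities differ by a positive constant, so independent repetitions distinguish the two cases. ∎
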